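# Digital Clocks for Turn-Based Probabilistic Real-Time Games: A Refutation, a Repair, and Optimal Rates for Stopping Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Digital clocks make a real-time model finite by allowing only integer delays. Kwiatkowska, Norman and Parker stated that this preserves optimal reachability probabilities and expected prices in closed turn-based probabilistic timed games. We show that both statements are false, and remain false with ticks of length $1/N$, for every $N$ and in the limit. We then determine the accuracy that such ticks can achieve in *stopping* games with bounded invariants, where under all strategies play lasts more than $n$ moves with probability $O(2^{-\alpha n})$. A *graded* semantics, whose tick is halved at each move until it reaches $1/N$, gives the dense-time probability within $O(N^{-\alpha})$ and the expected price within $O(N^{-\alpha/(1+\alpha)})$. Strict and diagonal constraints are allowed. In closed stopping games the ordinary digital values converge at the same rates, but to the values of a game with infinitesimal ticks. Games with two clocks show that neither exponent can be improved.

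## 1 Introduction

A controller for a real-time system may have to cope with deadlines, random failures and a hostile environment at once. Turn-based probabilistic timed multi-player games (TPTGs) describe all three. Their clocks are real-valued, so analysing them requires a finite substitute. The simplest one lets time advance only in whole ticks, as it does in an implementation.

For probabilistic timed automata (PTAs) with closed, diagonal-free constraints, these *digital clocks* preserve the optimal probability of reaching a target and the optimal expected price of doing so [17]. Kwiatkowska, Norman and Parker [16, Theorems 1 and 2] stated that the same holds for TPTGs.

In this paper, we refute those two theorems and replace them by error bounds that are optimal for stopping games. Throughout, invariants are bounded and prices are non-negative. Call $N$ the *resolution* when a tick has length $1/N$.

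- **Refutation.** A three-move game that meets all the hypotheses of [16] has dense-time value 0, and digital value 1 at every resolution (Theorem 1).
- **Repair.** We introduce *graded* digital clocks, which need neither closed nor diagonal-free constraints. If play lasts more than $n$ moves with probability $O(2^{-\alpha n})$ under all strategies, their errors are $O(N^{-\alpha})$ for probability and $O(N^{-\alpha/(1+\alpha)})$ for price. Without this stopping condition, they converge at some polynomial rate for all probabilities, and for finite expected prices in price-divergent games. With a bounded number of moves and rational probabilities, they yield both values exactly (Theorem 2).
- **The limit of ordinary digital clocks.** In closed stopping games, the ordinary digital values converge at the same two rates. We identify the limit, which is the dense-time value when only one side chooses delays (Theorem 3).
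- **Optimality.** Both rates are the exact worst-case orders, already for closed games with two clocks (Theorem 4).
- **Exact resolutions.** For non-probabilistic games meeting the hypotheses of [16], the sets of resolutions at which the digital reachability value is correct are precisely the sets decidable in time polynomial in $N$ (Theorem 5).

We prove no convergence result for expected price in games that are neither stopping nor price-divergent.

**Related Work.** Digitisation goes back to Henzinger, Manna and Pnueli [13], and there were earlier signs that it is delicate for games. Optimal delays in priced timed games need not be integers [4]. Jensen, Larsen and Srba [14] showed that discrete-time and continuous-time safety control are incomparable in closed timed-arc Petri net games, but agree for urgent controllers. Cassez, Henzinger and Raskin [7] gave a controller that needs ever finer timing, and proved that the existence of a sufficient sampling rate is undecidable. Our two case studies develop these two ideas of [7]. Abdulla, Krcal and Yi [1] showed how to decide whether some resolution preserves the untimed language of a timed automaton. The results of [1, 7, 14] are qualitative and give no rates.

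Regions [3] give exact reachability probabilities [18], and boundary regions give expected *time* in probabilistic timed games [10]. For non-probabilistic priced games, step-bounded values are computable [2]. The value problem is undecidable [5], but values can be approximated in almost-divergent games [5, 6] and time-bounded games [21]. Apart from the claim in [16], we know of no earlier result covering general expected prices in stopping TPTGs. Region abstractions and the discretisation of [12] merge or alter clock values, and our lower bounds do not apply to them. We study semantics whose plays are actual plays of the timed game.

We borrow two techniques. Proposition 2 combines the folklore midpoint construction with regions of granularity $1/M$, as used in [5, 6]. Lemma 3 adds control of distances to the Ehrenfeucht–Fraïssé argument for linear orders [19].

## 2 Background

A coalition and its complement act as two players, which we call Max and Min.

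**Definition 1 (Turn-based stochastic game).** A turn-based stochastic game (TSG) has a set of states, each owned by Max or Min, and an initial state $\bar s$. Each state $s$ has a non-empty set of moves. A move $\mu$ has a price $R(s,\mu)\ge0$ and a finitely supported distribution $\delta(s,\mu)$ over states.

**Paths and strategies.** A path is an alternating sequence of states and moves consistent with $\delta$. A strategy assigns a discrete distribution over available moves to each finite path ending in a state of its player. A profile consists of one strategy for each player, and induces a probability measure on infinite paths.

**Properties.** Fix a target set $F$. We write $\mathbb P$ for the supremum over strategies of Max, of the infimum over strategies of Min, of the probability of visiting $F$. We define $\mathbb E$ likewise from the expected total price of the moves made before $F$ is visited. As in [16], a path that avoids $F$ contributes the sum of all its prices.

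The values $\mathbb P^n$ and $\mathbb E^n$ count only the first $n$ moves. When prices are bounded, backward induction gives $\mathbb P^n=f^n(\bar s)$ and $\mathbb E^n=e^n(\bar s)$. Here $f^j=1$ and $e^j=0$ on $F$, while outside $F$ we have $f^0=e^0=0$ and

$$
\begin{aligned}
f^{j+1}(s)&=\operatorname*{opt}_\mu\ \sum_{s'}\delta(s,\mu)(s')\,f^j(s'),\\
e^{j+1}(s)&=\operatorname*{opt}_\mu\ \Big(R(s,\mu)+\sum_{s'}\delta(s,\mu)(s')\,e^j(s')\Big).
\end{aligned}\tag{1}
$$

The operator opt is a supremum in states of Max and an infimum in states of Min.

In a finite TSG, the reachability values are a fixed point of the first equation. Moreover, Max has a memoryless deterministic strategy that is optimal for reachability from every state [9].

## 3 Turn-Based Probabilistic Timed Games

**Clocks and constraints.** Let $\mathcal X$ be a finite set of clocks. For a valuation $v$ of the clocks, $v+t$ advances each clock by $t$, and $v[X{:=}0]$ resets those in $X$. A constraint is a conjunction of atoms $x\sim d$ and $x-y\sim d$, with $d\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. It is *closed* if no atom is strict, and *diagonal-free* if no atom has the second form.

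**Definition 2 (TPTG syntax).** A TPTG has finite sets of locations, clocks and actions, and an initial location. Each location $l$ has an owner, an invariant $\mathit{inv}(l)$ and a price rate in $\mathbb N$. Each action $a$ of $l$ has a guard $\mathit{enab}(l,a)$, a price in $\mathbb N$, and a distribution over *outcomes* $(X,l')$, where $X\subseteq\mathcal X$ and $l'$ is a location. Invariants and guards are constraints.

**Definition 3 (Dense-time semantics).** States are pairs $(l,v)$, and all clocks start at 0. For real $t\ge0$, the move $(t,a)$ is available if $\mathit{inv}(l)$ holds at $v$ and $v+t$, and $\mathit{enab}(l,a)$ holds at $v+t$. Its price is $t$ times the rate of $l$, plus the price of $a$. The outcome $(X,l')$ leads to $(l',(v+t)[X{:=}0])$.

The target $F$ is a set of locations. Values without a subscript refer to dense time.

**Assumption 1.** Every invariant bounds some clock from above. In every reachable dense-time state, the invariant holds and some move is available.

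All TPTGs below satisfy this assumption, and only reachable states are considered. We write $r$ for the largest rate and $c$ for an upper bound on the price of a move.

A TPTG is *structurally non-Zeno* if every cycle of locations has a clock that it both resets and requires to be at least 1. We call a TPTG *standard* if it meets the hypotheses of [16]: it is closed, diagonal-free and structurally non-Zeno, with bounded invariants and rational probabilities.

**Definition 4 (Digital clocks semantics).** For a closed TPTG, the digital semantics of resolution $N$ permits only delays that are multiples of $1/N$. Its values are $\mathbb P_N$ and $\mathbb E_N$.

No deadlock arises, because the delays allowed for an action form a closed interval with endpoints on the grid. In the diagonal-free case, capping clocks above the largest constant gives a finite TSG, of size polynomial in $N$ for a fixed TPTG. The claim of [16] is that $\mathbb P_1=\mathbb P$ and $\mathbb E_1=\mathbb E$ for standard TPTGs.

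**Definition 5 (Graded digital clocks semantics).** Let $n\ge0$ and $M\ge1$ be integers. In the graded semantics, the $i$th delay must be a multiple of $1/(2^iM)$, and play ends after $n$ moves. Its resolution is $N=2^nM$, and its values are $\mathbb P_{n,M}$ and $\mathbb E_{n,M}$.

For a fixed TPTG, this is also a finite TSG of size polynomial in $N$, since delays are bounded and $n\le\log_2N$.

A *sink* is a location that cannot be left and whose prices are all zero. A location is *terminal* if it is a sink or belongs to $F$. Let $T$ be the number of moves until a terminal location is first entered.

**Definition 6.** Let $0<\lambda<1$. A TPTG is *$(K,\lambda)$-stopping* if $\Pr[T>n]\le K\lambda^n$ for all $n$ and all dense-time profiles. In that case we set
$$\alpha=\log_2(1/\lambda).$$
It is *price-divergent* if, for some $m$, any $m$ consecutive moves made before visiting $F$ have total price at least 1.

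Since the region graph is finite, suitable $K$ and $\lambda$ exist whenever $T$ is almost surely finite under every profile. A structurally non-Zeno game with positive rates outside $F$ is price-divergent, which covers expected time.

Our examples use two sinks, *goal* and *fail*. All clocks are reset on entering them, and by a self-loop after each time unit.

**Example 1.** There are three clocks $x,y,z$, each bounded by 1 in every invariant. Play starts in $l_0$. Actions entering *goal* have price 1, and all other prices are zero.

| Location | Owner | Guard | Effect |
|---|---|---|---|
| $l_0$ | Max | true | reset $y$, go to $l_1$ |
| $l_1$ | Min | $x\ge1\wedge y\le0$ | go to *fail* |
| $l_1$ | Min | true | reset $z$, go to $l_2$ |
| $l_2$ | Max | $y\le0$ | go to *goal* |
| $l_2$ | Max | $x\ge1\wedge z\le0$ | go to *goal* |
| $l_2$ | Max | true | go to *fail* |

The target is $\{\mathit{goal}\}$ for probability and $\{\mathit{goal},\mathit{fail}\}$ for price.

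## 4 Accuracy of the Digital Clocks Semantics

We begin by showing that finer ticks do not rescue the ordinary semantics.

**Theorem 1.** *The game of Example 1 is standard. It has $\mathbb P=\mathbb E=0$, whereas $\mathbb P_N=\mathbb E_N=1$ for every $N\ge1$.*

*Proof.* The hypotheses hold by inspection. Let $s\le t$ be the absolute times of the first two moves. Min can go from $l_1$ to *fail* exactly when $s=1$. Max can go from $l_2$ to *goal* exactly when $t=s$ or $t=1$.

In dense time, Min goes to *fail* if $s=1$, and otherwise takes $t=(s+1)/2$. At resolution $N$, Max takes $s=1-1/N$, which forces $t\in\{s,1\}$. ∎

Exchanging the owners and the two sinks reverses the error, so digital values are neither upper nor lower bounds. The proofs in [16] round both strategies of a profile together. The rounded strategy of one player then depends on the strategy of the other, which invalidates the passage to $\sup\inf$.

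For positive results we need to match moves one at a time.

**Definition 7.** An *$n$-step matching with tolerance $\Delta$* between two semantics $G,H$ of a TPTG consists of relations $\approx_0,\dots,\approx_n$ between their states such that:

- the initial states are related by $\approx_0$, and related states have the same location;
- if $s\approx_is'$ and $i<n$, then each $(i{+}1)$th move from either state has a partner from the other. The two moves have the same action, their delays differ by at most $\Delta$, and for each outcome their successors are related by $\approx_{i+1}$.

In particular, a matching transfers freedom from deadlock during the first $n$ moves.

**Lemma 1.** *Given such a matching, $G$ and $H$ have the same value $\mathbb P^n$, and the same supremum of $\Pr[T>n]$ over profiles. Their values $\mathbb E^n$ differ by at most $r\Delta u$, where $u$ is the supremum of the expectation of $\min(T,n)$ over profiles of $H$.*

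*Proof.* Let $u_j(s')$ be the corresponding supremum from $s'$ with $j$ moves left. We show by induction on $j$ that $s\approx_{n-j}s'$ implies
$$f^j(s)=f^j(s')\quad\text{and}\quad|e^j(s)-e^j(s')|\le r\Delta\,u_j(s').$$
This is immediate if $j=0$ or the location is terminal.

Otherwise, consider partner moves $\mu$ and $\mu'$. They have the same distribution over outcomes. Their terms in (1) are therefore equal for $f$, and for $e$ they differ by at most
$$r\Delta\Big(1+\sum_{s''}\delta(s',\mu')(s'')\,u_{j-1}(s'')\Big)\le r\Delta\,u_j(s').$$
Every move on either side has a partner, so the same comparisons hold for suprema and infima.

For the claim about $T$, repeat the argument for $f$ with all states given to Min and all terminal locations as targets. ∎

Always $u\le n$. If the TPTG is $(K,\lambda)$-stopping and $H$ is its dense-time or digital semantics, then also $u\le K/(1-\lambda)$.

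The next lemma bounds the effect of ending play early. Its proof is in Appendix A.

**Lemma 2.**

1. *For every TPTG, $0\le\mathbb P-\mathbb P^n=O(\rho^n)$ for some $\rho<1$.*
2. *In any semantics where $\Pr[T>j]\le K\lambda^j$ for all $j$ and all profiles,*
$$0\le\mathbb P-\mathbb P^n\le K\lambda^n,\qquad 0\le\mathbb E-\mathbb E^n\le\frac{cK\lambda^n}{1-\lambda}.$$
3. *For a price-divergent TPTG, $\mathbb E^n\to\mathbb E$. If $\mathbb E$ is finite, then $0\le\mathbb E-\mathbb E^n=O(\rho^n)$ for some $\rho<1$.*

We build matchings by pairing instants of time. Consider two ordered abelian groups containing $\mathbb Z$, with subsets $A$ and $B$ that contain 0 and are invariant under integer shifts. A *correspondence* is an increasing bijection $\varphi:A\to B$ with $\varphi(0)=0$ and $\varphi(a+1)=\varphi(a)+1$. Our sets will have finitely many points per time unit. A *gap* is the interval between two consecutive points.

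We say that $\varphi$ *links* valuations $v$ and $w$ if there are a current time $a_0\in A$ and reset times $a_x\in A$ such that
$$v(x)=a_0-a_x,\qquad w(x)=\varphi(a_0)-\varphi(a_x)\qquad(x\in\mathcal X).$$
Linked valuations satisfy the same constraints, because each atom compares one of these points with an integer shift of another.

Suppose that $\varphi'$ extends $\varphi$ and is defined at $a_1\ge a_0$. The delays $a_1-a_0$ and $\varphi'(a_1)-\varphi(a_0)$ then lead to valuations linked by $\varphi'$, both before and after any reset. To find a partner for a move, it therefore suffices to extend the correspondence to the time of that move.

**Proposition 2.** *For every TPTG, the graded semantics has no deadlock, $\mathbb P_{n,M}=\mathbb P^n$, and $|\mathbb E_{n,M}-\mathbb E^n|\le ru/M$, with $u$ as in Lemma 1 for dense time.*

*Proof.* Relate a graded state and a dense-time state by $\approx_i$ if they have the same location and are linked by a correspondence with
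$$A\subseteq\tfrac1{2^iM}\mathbb Z,\qquad A+\tfrac1M=A,\qquad\varphi(a+\tfrac1M)=\varphi(a)+\tfrac1M.$$
Initially take the identity on $\frac1M\mathbb Z$.

Consider the time of the next move on either side. If it is already paired, keep $\varphi$. Otherwise it lies strictly inside a gap. Pair it with the midpoint of the corresponding gap, and add all shifts of this pair by multiples of $1/M$. Different shifts lie in different gaps, so the result is a correspondence. Whichever side moved, the new points of $A$ are multiples of $1/(2^{i+1}M)$.

The two delays compare in the same way with every multiple of $1/M$, so they differ by at most $1/M$. Now apply Lemma 1. ∎

We can now prove the replacement for Theorems 1 and 2 of [16].

**Theorem 2.** *Consider a TPTG satisfying Assumption 1, possibly with strict and diagonal constraints. Let $N=2^nM$ denote the resolution.*

1. *If it is $(K,\lambda)$-stopping, then*
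$$
\begin{aligned}
0\le\mathbb P-\mathbb P_{n,M}&\le K\,N^{-\alpha}&&\text{for }M=1,\\
|\mathbb E-\mathbb E_{n,M}|&\le\frac{2K(r+c)}{1-\lambda}\,N^{-\alpha/(1+\alpha)}&&\text{for }M=\lceil\lambda^{-n}\rceil.
\end{aligned}
$$
2. *With no further assumption, $0\le\mathbb P-\mathbb P_{n,1}=O(N^{-\gamma})$ for some $\gamma>0$ depending on the game.*
3. *If it is price-divergent, then $\mathbb E_{n,2^n}\to\mathbb E$. If also $\mathbb E<\infty$, the error is $O(N^{-\gamma})$ for some $\gamma>0$ depending on the game.*
4. *If $T\le n$ on every path, then $\mathbb P=\mathbb P_{n,1}$. If the probabilities are also rational, one can compute $M$ such that $\mathbb E=2\,\mathbb E_{n,2M}-\mathbb E_{n,M}$.*

*Proof.* Combine Proposition 2 with Lemma 2. In part 1, the probability error is at most $K\lambda^n=KN^{-\alpha}$. The price error is at most
$$\frac{rK}{(1-\lambda)M}+\frac{cK\lambda^n}{1-\lambda}\le\frac{K(r+c)}{1-\lambda}\,\lambda^n.$$
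Here $N\le2\cdot2^{(1+\alpha)n}$, and hence $\lambda^n=2^{-\alpha n}\le2N^{-\alpha/(1+\alpha)}$.

In part 2, the error is $O(\rho^n)$ with $N=2^n$. In part 3, we have $|\mathbb E_{n,2^n}-\mathbb E^n|\le rn2^{-n}$ and $N=4^n$, so Lemma 2(3) applies.

In part 4, $\mathbb P=\mathbb P^n$ and $\mathbb E=\mathbb E^n$, which gives the first claim. For the second, measure time in units of $1/N$. Clock constraints become linear inequalities in the clocks and $M$, and the $i$th delay must be divisible by $2^{n-i}$.

Let $q$ be a common denominator of the probabilities. By induction using (1), the graded value with $j$ moves left, multiplied by $q^jN$, is an integer function of $M$ and the clocks that is definable in Presburger arithmetic. Presburger-definable sets are effectively semilinear [11]. Hence the function $M\mapsto q^n2^nM\,\mathbb E_{n,M}$ is affine on the positive multiples of some computable $M_0$.

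On these multiples, $\mathbb E_{n,M}=b_0+b_1/M$ for constants $b_0,b_1$. Proposition 2 forces $b_0=\mathbb E$, so $M=M_0$ works. ∎

The original claim about probabilities does survive for one clock. Theorem 4 shows that it fails for two.

**Proposition 3.** *For a closed TPTG with one clock, $\mathbb P_1=\mathbb P$.*

*Proof.* Relate $(l,x)$ to $(l,\lceil x\rceil)$. Match a dense-time move made at clock value $x'$ by the move made at $\lceil x'\rceil$, which closedness permits. Match a digital move by the move made at the same integer clock value. By Lemma 1, the $n$-step values agree. They converge to $\mathbb P$ by Lemma 2(1), and to $\mathbb P_1$ because the digital game is finite. ∎

It remains to find what ordinary digital clocks compute as $N$ grows. Example 1 suggests that the limit should retain the notion of adjacent instants.

**Definition 8 (Lexicographic semantics).** Let $\mathbb L=\mathbb R\times\mathbb Z$, ordered lexicographically. Identify an integer $d$ with $(d,0)$, call $(0,1)$ a tick, and write $\operatorname{re}(t,k)=t$. The lexicographic semantics is Definition 3 with non-negative delays and clock values in $\mathbb L$. Prices and tolerances use the real parts of delays. Its values are $\mathbb P_{\mathbb L}$ and $\mathbb E_{\mathbb L}$.

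This domain resembles superdense time [20].

**Lemma 3.** *For a closed TPTG and $N\ge2^n$, there is an $n$-step matching with tolerance $2^{n+1}/N$ between the lexicographic semantics and the digital semantics of resolution $N$.*

*Proof.* The *size* of a gap is its length in ticks. In $\mathbb L$, the size is infinite when the real parts of the ends differ. After $i$ moves, we require a linking correspondence from $A\subseteq\frac1N\mathbb Z$ to $B\subseteq\mathbb L$ such that:

- (i) corresponding gaps have equal sizes, or both have size at least $2^{n-i}$;
- (ii) $|a-\operatorname{re}\varphi(a)|\le d_i$ for all $a\in A$, where $d_i=(2^n-2^{n-i})/N$.

The identity on $\mathbb Z$ works for $i=0$. For the next move put $h=2^{n-i-1}$, so that $d_{i+1}=d_i+h/N$. If the time $z$ of the move is already paired, keep $\varphi$. Otherwise $z$ lies strictly inside a gap on one side. We choose $z'$ inside the corresponding gap and extend $\varphi$ periodically.

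*Case 1: the gap in $\mathbb L$ is finite.* The real part is constant on this gap, and both ends of the grid gap are within $d_i$ of that constant. So every choice of $z'$ preserves (ii).

If the sizes are equal, copy the offset of $z$ from the left end. If not, both sizes are at least $2h$. When $z$ is fewer than $h$ ticks from an end, copy its offset from that end. Otherwise put $z'$ exactly $h$ ticks from the left end. Each choice preserves (i).

*Case 2: the gap in $\mathbb L$ is infinite, and $z$ is fewer than $h$ ticks from an end.* The grid gap has size at least $2h$, so copying this offset preserves (i). The new point of $\mathbb L$ has the same real part as its end, and the new grid point is within $h/N$ of its end. This gives (ii).

*Case 3: the gap in $\mathbb L$ is infinite, and $z$ is at least $h$ ticks from both ends.* Treat a grid point as its own real part. Write $\operatorname{re}z$ as a convex combination of the real parts of the ends of its gap. Let $z^*$ be the same combination for the corresponding gap. By (ii), $|\operatorname{re}z-z^*|\le d_i$.

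If $z$ is on the grid, take $z'=(z^*,0)$, which creates two infinite gaps. If $z\in\mathbb L$, let $z'$ be nearest to $z^*$ among the points of the grid gap that are at least $h$ ticks from both ends. Such points exist, and $|z'-z^*|\le h/N$. In either case (i) and (ii) hold.

Finally, partner delays differ in real part by at most $d_i+d_{i+1}<2^{n+1}/N$. ∎

Call a player *passive* if every guard in its non-terminal locations includes an equality $x=d$. Such a player chooses actions, but each action determines its delay.

**Theorem 3.** *For a closed $(K,\lambda)$-stopping TPTG and every $N\ge1$,*
$$|\mathbb P_N-\mathbb P_{\mathbb L}|\le\frac K\lambda\,N^{-\alpha},\qquad|\mathbb E_N-\mathbb E_{\mathbb L}|\le\frac{K(2r+c/\lambda)}{1-\lambda}\,N^{-\alpha/(1+\alpha)}.$$
*If one player is passive, then $\mathbb P_{\mathbb L}=\mathbb P$ and $\mathbb E_{\mathbb L}=\mathbb E$.*

*Proof.* Digital profiles are dense-time profiles, so they obey the stopping bound. Lemmas 1 and 3, applied for each $n$ at resolution $2^n$, show that the lexicographic semantics has no deadlock and obeys the same bound.

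Lemma 2(2) thus applies on both sides, and both truncation errors are non-negative. For $2^n\le N$, Lemmas 1 and 3 now give
$$|\mathbb P_N-\mathbb P_{\mathbb L}|\le K\lambda^n,\qquad|\mathbb E_N-\mathbb E_{\mathbb L}|\le\frac K{1-\lambda}\Big(\frac{r\,2^{n+1}}N+c\lambda^n\Big).$$
Take $n=\lfloor\log_2N\rfloor$ in the first inequality and $n=\lfloor(\log_2N)/(1+\alpha)\rfloor$ in the second.

Suppose that Min is passive, and put $M=2^n$ and $N=4^n$. Passing from the graded to the digital semantics, and then to dense time, adds moves only for Max at non-terminal states already present. By (1),
$$\mathbb E_{n,M}\le\mathbb E_N^n\le\mathbb E^n.$$
Both outer terms tend to $\mathbb E$, by Proposition 2 and Lemma 2(2). The middle term tends to $\mathbb E_{\mathbb L}$. The same argument applies to probabilities. If Max is passive, the inequalities are reversed. ∎

## 5 Case Studies

We now study two families of games. The first shows that the rates of Section 4 are optimal. The second shows how irregular the digital values can be without stopping.

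**Interval splitting.** In this game Max must repeatedly divide a window of time without letting it shrink to a point. Fix $\lambda\in(0,1)$ and an integer $k\ge1$. There are two clocks, $x$ and $y$.

The initial location belongs to Max, has rate 1, and bounds both clocks by 1. Max waits for some time $a\in[0,1]$ and resets $x$. This creates the window $[a,b]$ with $b=1$.

Play continues in rounds $i=1,2,\dots$, all owned by Max. The location records $i$ modulo $k+2$ and two integers $(\xi,\eta)$, initially $(1,2)$. Round $i$ is entered no later than time $i$, and at absolute time $i+p$ the clocks read
$$x=\xi+p-a,\qquad y=\eta+p-b.\tag{2}$$
Each round has one action, and each block of $k+2$ rounds is arranged as follows.

- The first $k$ rounds are *splitting rounds*. The guard is $x\ge\xi\wedge y\le\eta$, that is, $a\le p\le b$. A fair coin decides whether $x$ or $y$ is reset.
- The next round has guard $x=\xi$ and resets $x$.
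- The last round has guard $y=\eta$ and resets $y$.

Resetting $x$ replaces $a$ by $p$ and $(\xi,\eta)$ by $(1,\eta+1)$. Resetting $y$ replaces $b$ by $p$ and $(\xi,\eta)$ by $(\xi+1,1)$. Both updates preserve (2). The last two rounds leave the window unchanged and keep $\xi,\eta\le k+3$.

Independently of the coin, the action of a round leads to the next round with probability $\lambda$. Otherwise it leads to an *audit* location of Min, which records the updated $(\xi,\eta)$ and has two actions:

- with guard $y=\eta$, go to *goal* at price 1;
- with guard $x=\xi\wedge y=\eta$, go to *fail*.

By (2), the second action can be taken exactly when $a=b$. Round and audit locations have invariant $x\le\xi+1\wedge y\le\eta$. All other prices are zero, and the targets are as in Example 1.

Every cycle of rounds requires $x=\xi\ge1$ and resets $x$, so the game is standard when $\lambda$ is rational. It is $(\lambda^{-2},\lambda)$-stopping, Min is passive, and $r=c=1$.

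**Lemma 4.** *Let $\beta=\alpha(1+2/k)$. The splitting game has $\mathbb P=1$ and $\mathbb E=2$, and for every $N\ge1$,*
$$\mathbb P-\mathbb P_N\ge(4N)^{-\beta},\qquad\mathbb E-\mathbb E_N\ge\tfrac14N^{-\beta/(1+\beta)}.$$

*Proof.* In dense time, Max chooses $a<1$ and then always takes the midpoint. This reaches *goal* almost surely and earns $a+1$. No path earns more than 2, so the values are as stated.

At resolution $N$, let Min go to *fail* whenever possible. Fix any strategy of Max, and condition on the initial window having length $g/N$. If $g=0$, failure is certain. We claim that for $g\ge1$,
$$\Pr[\mathit{fail}]\ge(4g)^{-\beta}.\tag{3}$$

Generate the play in two steps. First run the rounds forever, with no audit. Then draw an independent number $\Gamma$ of rounds to keep, with $\Pr[\Gamma\ge j]=\lambda^{j-1}$. In the unending run, let $Z$ be the number of rounds until the window becomes a point, and let $D$ count the splitting rounds among them. Then $Z\le(1+2/k)D$.

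Define $\psi(0)=0$, and $\psi(w)=\log_2(4w)$ for integers $w\ge1$. For non-negative integers with $w_1+w_2=w\ge1$,
$$\tfrac12\big(\psi(w_1)+\psi(w_2)\big)\le\psi(w)-1.$$
If both parts are positive, this follows from concavity of the logarithm. If one is zero, it follows from $\psi(w)\ge2$.

Thus, until the window is a point, each splitting round lowers $\psi$ of its length in ticks by at least 1 in expectation. As $\psi\ge0$, the expectation of $D$ is at most $\log_2(4g)$.

Failure occurs exactly when $\Gamma\ge Z$, so its probability is the expectation of $\lambda^{Z-1}$. By Jensen's inequality, this is at least $\lambda^{(1+2/k)\log_2(4g)}$, which proves (3).

Since $g\le N$, the probability bound follows. For price, Max falls short of 2 by 1 if $g=0$, and otherwise by at least
$$g/N+(4g)^{-\beta}.$$
If $4g\ge N^{1/(1+\beta)}$, the first term is at least $\frac14N^{-\beta/(1+\beta)}$. If not, the second is at least $N^{-\beta/(1+\beta)}$. ∎

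**Theorem 4.** *Let $0<\lambda<1$. Consider closed, diagonal-free, $(\lambda^{-2},\lambda)$-stopping TPTGs with two clocks, a passive Min and $r=c=1$.*

1. *For every $N$, some such game satisfies*
$$\mathbb P-\mathbb P_N\ge\lambda^4N^{-\alpha},\qquad\mathbb E-\mathbb E_N\ge\tfrac14\lambda^2N^{-\alpha/(1+\alpha)}.$$
2. *For every $\alpha'>\alpha$, a single such game has errors $\Omega(N^{-\alpha'})$ and $\Omega(N^{-\alpha'/(1+\alpha')})$, respectively.*

*The games are standard if $\lambda$ is rational. The same lower bounds hold for the graded semantics of resolution $N$, and for any semantics obtained from the digital one by restricting the moves of Max or ending play early.*

*Proof.* For part 1, apply Lemma 4 with $k\ge\log_2(4N)$. Then $(4N)^{\beta-\alpha}\le\lambda^{-2}$. The bounds follow because $4^{-\alpha}=\lambda^2$ and
$$\frac\beta{1+\beta}-\frac\alpha{1+\alpha}\le\beta-\alpha.$$
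For part 2, choose $k$ so that $\beta\le\alpha'$.

Restricting Max or ending play early can only lower the two values. The graded semantics is of this kind, because Min is passive. ∎

Together, Theorems 2 and 4 determine the worst-case resolution needed for error $\varepsilon$ in this class. For fixed $\lambda$, it is $\Theta(\varepsilon^{-1/\alpha})$ for probability and $\Theta(\varepsilon^{-1-1/\alpha})$ for price.

In the splitting game, no strategy of Max attains the expected price 2. So the existence of optimal strategies asserted in [16, Proposition 1] also fails.

**Register programs.** A game can use the tick as a unit for counting, an idea that underlies the undecidability result of [7]. We use it to characterise the resolutions at which digital clocks are correct.

**Theorem 5.** *For a set $S$ of positive integers, the following are equivalent:*

1. *$S=\{N:\mathbb P_N=\mathbb P\}$ for some standard TPTG without probabilistic branching;*
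2. *membership of $N$ in $S$ is decidable in time polynomial in $N$.*

*Proof.* For a fixed TPTG without probabilistic branching, $\mathbb P$ is a constant. The value $\mathbb P_N$ is found by solving a reachability game of size polynomial in $N$. Thus 1 implies 2.

For the converse, we use the fact that every polynomial-time language is accepted by an alternating two-way multihead finite automaton [8, 15]. Take one for the language $\{1^{N-1}:N\notin S\}$. Counting the endmarkers, its head positions are counters in $\{0,\dots,N\}$. It increments and decrements them, tests them against 0 and $N$, and makes existential and universal choices. It accepts exactly when the existential player can force an accepting state.

*Storing registers.* We represent registers $p_1,\dots,p_m\in[0,1]$ using clocks $z,x_1,\dots,x_m$. Two registers hold the constants 0 and 1. Play is divided into *sweeps*, each consisting of $m+1$ moves by one player. Move $j\le m$ resets $x_j$ when $z=j-1+p_j$. The last move has guard $z=m$ and resets $z$.

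The first sweep initialises the registers using equalities on $z$. In later sweeps, the guard $x_j=m$ preserves $p_j$, while the guard $j-1\le z\le j$ lets the player choose it afresh. All invariants bound all clocks by $m+1$. Each cycle outside the sinks contains the last move of a sweep, so the game is standard.

*Comparing registers.* For $i<j$, at move $j$ we have $x_i=j-i+p_j-p_i$. Hence $p_i\le p_j$ and $p_j\le p_i$ are expressible by closed guards. We place such a guard only on an alternative to the normal action, so no deadlock arises.

To branch on $p<q$, let Max answer yes or no, where no requires $q\le p$. After yes, give Min a sweep in which it may go to *fail* if $q\le p$. A false answer is then impossible or losing, and a true answer is safe. We can therefore branch on any order relation between registers.

*Counting.* To increment $p$, Max chooses an auxiliary register $q$, and loses unless $p<q$. Min then chooses $q'$, and wins if $p<q'<q$. Finally Max chooses $p$ afresh, and loses unless $p=q$. At resolution $N$, Max survives exactly by adding $1/N$ to $p$. Decrementing is symmetric.

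The game first increments a spare register from 0. It then simulates the automaton, storing position $j$ as $j/N$. Max makes the existential choices, and acceptance leads to *goal*.

In dense time Min wins during the first increment, so $\mathbb P=0$. At resolution $N$ the simulation is faithful, so $\mathbb P_N=0$ exactly when $N\in S$. ∎

The construction is effective. Apply it to the set of $N$ such that a given Turing machine halts within $N$ steps. It follows that, for standard TPTGs, it is undecidable whether some resolution is exact, and also whether $\mathbb P_N\to\mathbb P$.

## 6 Conclusions

Ordinary digital clocks can give the wrong value for a TPTG at every resolution, because one player can create an interval too short for the other to enter. Halving the tick at each move removes this possibility. For stopping games, the resulting errors have the optimal worst-case orders $N^{-\alpha}$ and $N^{-\alpha/(1+\alpha)}$. Our counterexamples concern the general theorems of [16], and we make no claim about the numerical results for its case studies.

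Several questions remain. One is how to treat expected price in games that are neither stopping nor price-divergent. Another is to find conditions weaker than passivity under which the lexicographic and dense-time values agree. It would also be useful to know the optimal exponents for the concurrent games of [10], in which both players propose a delay at each move.

## A Proofs from Section 4

We use the classical region equivalence [3, 18], refined by the truth values of any diagonal atoms. It has finitely many classes. From equivalent states, the same actions can be taken in the same regions, and each outcome leads to equivalent states. The quotient is therefore a finite TSG, the *region game*. By (1), it has the same $n$-step reachability values as the dense-time game.

Let $\theta$ be the least positive probability of an outcome. We consider only states reachable without an earlier visit to $F$.

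*Proof (of Lemma 2).* In all three parts, non-negativity holds because ending a path early cannot increase its payoff.

**Part 1.** Let the region game have $\nu$ states and reachability value function $f$, viewed also as a function on dense-time states. By always choosing a move that minimises the expected next value of $f$, Min makes $f$ a supermartingale until $F$ is reached. Hence $\mathbb P\le f(\bar s)$.

Fix an optimal memoryless strategy of Max in the region game. Against any strategy of Min, $f$ is then a submartingale until $F$ is reached.

Let $W_j$ be the set of states from which Min cannot surely avoid $F$ for $j$ moves against this strategy. By induction, from $W_j$ the target is reached within $j$ moves with probability at least $\theta^j$. These sets increase and stabilise by $j=\nu$. Outside $W_\nu$, Min can avoid $F$ forever, so optimality gives $\{f>0\}\subseteq W_\nu$.

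The probability of staying outside $F\cup\{f=0\}$ for $n$ moves is therefore at most $(1-\theta^\nu)^{\lfloor n/\nu\rfloor}$. Stopping the submartingale on entry to this set, or after $n$ moves, gives
$$f(\bar s)\le\mathbb P^n+(1-\theta^\nu)^{\lfloor n/\nu\rfloor}.$$

**Part 2.** Under any profile, ending play after $n$ moves loses probability at most $\Pr[T>n]$, and expected price at most $c\sum_{j\ge n}\Pr[T>j]$. These bounds are uniform over profiles, so they pass to the values.

**Part 3.** Let $h^n$ be the $n$-step value function when every move has price 1, and let $h=\lim h^n$. These functions are constant on regions. As there are finitely many regions, $h$ is a fixed point of the corresponding equation (1), and the optima are attained.

Put $U=\{h=\infty\}$, and choose a positive integer $B$ with $B\ge c\,h(s)$ for all $s\notin U$. From $s\notin U$, playing minimising moves for $h$ keeps the expected number of moves before $F$ at most $h(s)$. It therefore keeps the expected price at most $B$. Call this Min's *safe strategy*. In particular, $e^j\le B$ outside $U$. Also, no move of Max from outside $U\cup F$ can enter $U$.

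Price-divergence gives $e^n\ge h^n/m-1$, so $e^n\to\infty$ uniformly on $U$. If $\bar s\in U$, then $\mathbb E=\infty=\lim\mathbb E^n$ and we are done. Otherwise, choose $n_0$ such that $e^{n_0}>(B+1)/\theta$ on $U$.

Fix $n>n_0$ and $0<\varepsilon<1$. Let Min play the $n$-step game by choosing each move within $\varepsilon/n$ of the infimum in (1). From any state $s\notin U$ with $j$ moves left, the expected remaining price is then at most
$$e^j(s)+\varepsilon\le B+1.$$
If $j>n_0$, a move that could enter $U$ has a term greater than $B+1$ in (1), so Min does not choose it. Play thus stays outside $U$ for the first $n-n_0$ moves.

During this period, any $2m(B+1)$ consecutive moves that avoid $F$ cost at least $2(B+1)$. By Markov's inequality, each block of this length avoids $F$ with conditional probability at most $1/2$.

Now let Min switch to the safe strategy after $n-n_0$ moves. This yields
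$$\mathbb E\le\mathbb E^n+\varepsilon+B\cdot2^{-\lfloor(n-n_0)/(2m(B+1))\rfloor}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
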